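# DISCONTINUOUS QUASI-VARIATIONAL INEQUALITIES AND A COUNTEREXAMPLE TO RICCERI'S CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a closed convex set in a Hausdorff topological vector space $X$. We study the problem of finding $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ such that
$$\langle \bar y,z-\bar x\rangle\ge 0,\quad \forall z\in S(\bar x).$$
Here $T:D\to 2^{X^*}$ has nonempty convex $w^*$-compact values and satisfies a level-set closedness condition in place of continuity. The map $S:D\to 2^D$ has a closed graph and convex values that meet a compact convex set $H$. Either $X$ is locally convex or $H$ is finite-dimensional.

Suppose that $D$ is not $\sigma$-compact and that Karamardian's condition holds near the fixed points of $S$. We prove that a solution exists, with no lower semicontinuity or interior assumption on $S$. This is one case of a theorem that also covers $\sigma$-compact sets, and coercivity at fixed points only, under a local interior condition on the graph of $S$. That theorem corrects and extends the main result of Chu and Lin. We also show that Ricceri's conjecture on this problem is false in every infinite-dimensional normed space.

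**Keywords:** quasi-variational inequality, discontinuous multifunction, Karamardian condition, Ricceri's conjecture, Josefson–Nissenzweig theorem.

**2020 Mathematics Subject Classification:** 47H04, 47H10, 47J20, 49J40.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real Hausdorff topological vector space with dual $X^*$, and $D\subseteq X$ is nonempty, closed and convex. Given multifunctions $T:D\to 2^{X^*}$ and $S:D\to 2^D$, consider the problem

**QVI$(T,S,D)$:** Find $\bar x\in D$ and $\bar y\in T(\bar x)$ with $\bar x\in S(\bar x)$ and $\langle \bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$.

We call $\bar x$ a solution. The problem goes back to Chan and Pang [3] in $R^n$ and to Shih and Tan [17] in locally convex spaces. When $S\equiv D$, it is the variational inequality **VI$(T,D)$**. Put
$$m(x,v)=\inf_{y\in T(x)}\langle y,v\rangle,\qquad F=\{x\in D;\ x\in S(x)\}.$$

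In 1994, Yao and Guo [18, Theorem 4.5] replaced the continuity of $T$ by a condition on level sets.

**Theorem A.** *Let $X=R^n$, let $T$ have nonempty compact convex values, and let $\{x\in D;\ m(x,x-z)\le0\}$ be closed for every $z\in D$. Suppose that $K\subseteq D$ is nonempty and bounded, and that each $x\in D\setminus K$ admits $z\in K$ with $m(x,x-z)>0$. Then VI$(T,D)$ is solvable in $K$.*

In 1995, Ricceri [16] proposed the following infinite-dimensional statement, which we give in the form recorded in [4, Conjecture 2.6]. A set is *compactly closed* if its intersection with every compact set is closed.

**Conjecture B.** *Let $H\subseteq K$ be compact subsets of $D$, with $H$ finite-dimensional. Assume that*

- (i) *every value of $S$ meets $H$;*
- (ii) *$S$ is lower semicontinuous and has a closed graph and convex values;*
- (iii) *$T$ has nonempty convex $w^*$-compact values;*
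- (iv) *$\operatorname{int}_{\operatorname{aff}D}S(x)\neq\emptyset$ for $x\in D$, and $\{x\in D;\ m(x,v)\le0\}$ is compactly closed for $v\in D-D$;*
- (v) *each $x\in F\setminus K$ admits $z\in S(x)\cap H$ with $m(x,x-z)>0$.*

*Then QVI$(T,S,D)$ is solvable in $K$.*

Cubiotti [5] gave a partial answer for Lipschitzian $S$ in normed spaces. Related results with Hausdorff lower semicontinuous constraints are due to Cubiotti and Yen [9] and to Cubiotti [6, 7]. Chu and Lin [4, Theorem 2.7] imposed coercivity at all points outside $K$ and stated the following.

**Statement C.** *Let $X$ be normed, let $C\subseteq X$ be closed and convex, and let $H\subseteq K\subseteq C$ be compact, with $H$ finite-dimensional. Assume that $T:X\to2^{X^*}$ and $S:C\to2^D$ have these properties:*

- (i) *every value of $S$ meets $H$;*
- (ii) *$S$ is Hausdorff continuous and has closed convex values;*
- (iii) *$T$ has nonempty convex $w^*$-compact values on $D$;*
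- (iv) *$\operatorname{ri}S(x)\ne\emptyset$ for $x\in K$, and $\{x\in D;\ m(x,x-z)\le0\}$ is closed for $z\in D$;*
- (v) *for some neighborhood $V_0$ of $0$, whenever $x\in(D+V_0)\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap H$ satisfies $\langle y,z-x\rangle<0$.*

*Then the quasi-variational inequality is solvable in $K$.*

Condition (v) evaluates $S$ on $D\setminus K$, so it presupposes $D\subseteq C$. We may therefore restrict $S$ to $D$ and intersect $H$ and $K$ with $D$. Statement C also needs a correction. As printed, it fails in $R^3$ (Example 3.3). It is true if $\operatorname{ri}S(x)$ is replaced by $\operatorname{int}_{\operatorname{aff}D}S(x)$.

The closest later work is that of Cubiotti and Yao [8], who weakened the coercivity assumption of [4] in normed spaces. Kien, Wong and Yao [11] obtained existence theorems without Hausdorff lower semicontinuity. For an approach to lower semicontinuous constraints through continuous selections, see Castellani and Giuli [2]. To our knowledge, the results in this line all retain some lower semicontinuity of $S$, and Conjecture B had not been decided.

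Our main result, Theorem 2.6, contains the corrected Statement C and goes beyond it in the following ways.

1. If $D$ is not $\sigma$-compact and coercivity holds on a neighborhood of $F$, then a closed graph replaces Hausdorff continuity and the interior assumption disappears. Moreover, some fixed point of $S$ solves VI$(T,D)$. In Banach spaces this restriction on $D$ is exact (Theorem 3.2).
2. In locally convex spaces, $H$ can be any compact convex set. For finite-dimensional $H$, the space is arbitrary, and either of the two level-set conditions above may be used.
3. For every $D$, coercivity on $F$ alone suffices if $S$ is *solid*, in the sense defined below, at its fixed points.

Theorem 3.1 shows that the last assertion fails if solidity is lost at a single point. It disproves Conjecture B in every infinite-dimensional normed space.

We now fix the notation. In a normed space, $B(r)$ is the closed ball of radius $r$ about $0$. The map $S$ is *Hausdorff lower semicontinuous* at $x_0$ if, for each $r>0$, we have $S(x_0)\subseteq S(x)+B(r)$ for all $x$ near $x_0$. Exchanging $S(x)$ and $S(x_0)$ defines Hausdorff upper semicontinuity, and the two together define Hausdorff continuity. A Hausdorff upper semicontinuous map with closed values has a closed graph.

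The *lower sections* of a multifunction $\Phi$ are the sets $\Phi^{-1}(z)=\{x;\ z\in\Phi(x)\}$. Define
$$P(x)=\{z\in D;\ m(x,x-z)>0\},$$
$$S^\circ(x)=\{z;\ (x,z)\text{ is interior to the graph of }S\text{ in }D\times\operatorname{aff}D\}.$$
We say that $S$ is **solid at** $x$ if $S(x)\subseteq\operatorname{cl}S^\circ(x)$.

A set is *$\sigma$-compact* if it is a countable union of compact sets. For a closed convex set $D$ in a Banach space, $\sigma$-compactness, local compactness, and compactness of all bounded closed subsets are equivalent. Indeed, if $D$ is $\sigma$-compact, Baire's theorem gives a point with a compact neighborhood in $D$. Given such a point, every bounded subset of $D$ is carried into that neighborhood by a homothety centered there. The remaining implications are immediate.

We use three classical results.

- **Browder–Fan theorem** [1]. Let $R$ be a nonempty compact convex set in a Hausdorff topological vector space. Every $\Phi:R\to2^R$ with nonempty convex values and open lower sections has a fixed point.
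- **Kneser's theorem** [14]. Let $A$ be a nonempty convex set and $E$ a nonempty compact convex set. If $f:E\times A\to R^1$ is affine in each variable and continuous in the first, then $\min_E\sup_Af=\sup_A\min_Ef$.
- **Josefson–Nissenzweig theorem** [10, 15]. The dual of an infinite-dimensional Banach space contains a $w^*$-null sequence of norm-one functionals.

## 2. MAIN THEOREMS FOR QVI$(T,S,D)$

Fix a nonempty compact convex set $H\subseteq D$ and a compact set $K\subseteq D$. We do not require $H\subseteq K$. The basic hypotheses are as follows.

- **(H1)** Either $X$ is locally convex or $H$ is finite-dimensional, and $S(x)\cap H\ne\emptyset$ for all $x\in D$.
- **(H2)** $S$ has a closed graph and convex values.
- **(H3)** $T(x)$ is nonempty and $w^*$-compact for $x\in D$, and convex for $x\in F\cap K$.
- **(H4)** One of the following holds:
  - (a) $\{x\in D;\ m(x,x-z)\le0\}$ is compactly closed for every $z\in D$;
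  - (b) $H$ is finite-dimensional, and $\{x\in D;\ m(x,v)\le0\}$ is compactly closed for every $v\in D-D$.

Let $\mathcal R$ be the family of compact convex sets $R$ with $H\subseteq R\subseteq D$, where $R$ is required to be finite-dimensional if $H$ is. Under (H1), each member lies in a locally convex subspace of $X$. If $R\in\mathcal R$ and $Y\subseteq D$ is finite, then $\operatorname{conv}(R\cup Y)\in\mathcal R$.

Call $U\subseteq D$ *$\mathcal R$-open* if $U\cap R$ is open in $R$ for every $R\in\mathcal R$. These sets form a topology that contains the relative topology of $D$.

We begin with four auxiliary facts.

**Proposition 2.1.** *Let $T(x)$ be nonempty, convex and $w^*$-compact. If $A\subseteq D$ is nonempty, convex and disjoint from $P(x)$, then some $y\in T(x)$ satisfies $\langle y,z-x\rangle\ge0$ for all $z\in\operatorname{cl}A$.*

**Proof.** Kneser's theorem gives
$$\min_{y\in T(x)}\sup_{z\in A}\langle y,x-z\rangle=\sup_{z\in A}m(x,x-z)\le0 .$$
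Take a minimizing $y$ and use its continuity. ∎

**Proposition 2.2.** *Assume (H3) and (H4). Then*

- (a) *$P(x)$ is convex and $x\notin P(x)$;*
- (b) *if $z\in P(x)$ and $w\in D$, then $(1-s)z+sw\in P(x)$ for all small $s>0$;*
- (c) *the lower sections of $P$ are $\mathcal R$-open.*

**Proof.** The function $m(x,\cdot)$ is finite, concave and positively homogeneous. In particular, it is continuous on finite-dimensional subspaces. This gives (a) and (b). Under (H4)(a), assertion (c) is immediate.

Assume (H4)(b). Let $R\in\mathcal R$, $x_0\in R$ and $z\in P(x_0)$. After enlarging $R$, we may suppose that $z\in R$. The space $L=\bigcup_{\lambda>0}\lambda(R-R)$ is finite-dimensional, and $\{x\in R;\ m(x,v)>0\}$ is open in $R$ for each $v\in L$.

Choose $v_1,\dots,v_k\in L$ such that $m(x_0,v_i)>0$ for all $i$ and $\operatorname{conv}\{v_i\}$ is a neighborhood of $x_0-z$ in $L$. For $x\in R$ near $x_0$, we have $x-z\in\operatorname{conv}\{v_i\}$ and $m(x,v_i)>0$ for all $i$. By concavity, $z\in P(x)$. ∎

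Part (b) of the next proposition is essentially a known lemma of Cubiotti; see [4, Proposition 2.3].

**Proposition 2.3.** *Let $S$ have nonempty convex values.*

- (a) *The map $S^\circ$ has convex values and open lower sections. If $S$ is solid at $x$, then $S^\circ(x)\ne\emptyset$ and*
$$(1-s)h+sq\in S^\circ(x)\quad\text{for } h\in S(x),\ q\in S^\circ(x),\ 0<s\le1.$$
- (b) *Let $X$ be normed, let $S$ have closed values, and let $\operatorname{int}_{\operatorname{aff}D}S(x_0)\ne\emptyset$. Then $S$ is solid at $x_0$ if it is Hausdorff lower semicontinuous there. When $D$ is finite-dimensional, lower semicontinuity at $x_0$ suffices.*

**Proof.** Put $M=\operatorname{aff}D$.

(a) If the graph of $S$ contains open rectangles $U_1\times V_1$ and $U_2\times V_2$ of $D\times M$, it contains $(U_1\cap U_2)\times((1-s)V_1+sV_2)$. Thus $S^\circ(x)$ is convex. By definition, the graph of $S^\circ$ is open in $D\times M$. The last assertion is the usual segment property of an open convex set and a point of its closure.

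(b) Suppose that $z\in M$ and $A=(z+B(3r))\cap M\subseteq S(x_0)$. For $x$ near $x_0$ we have $A\subseteq S(x)+B(r)$. In the finite-dimensional case this follows from lower semicontinuity and the compactness of $A$.

Fix such an $x$, and suppose that $w\in M\setminus S(x)$ satisfies $\|w-z\|<r$. There is a norm-one functional $f$ on $M-z$ with $f(w-p)>0$ for all $p\in S(x)$. Choose $v\in M-z$ with $\|v\|\le2r$ and $f(v)>r$. Then $w+v\in A$, although $\|w+v-p\|>r$ for all $p\in S(x)$. This is a contradiction, so $z\in S^\circ(x_0)$. Such points $z$ are dense in $S(x_0)$. ∎

The next fact is a variant of the arguments of Shih and Tan [17] and Kim [12].

**Proposition 2.4.** *Let $R$ be a nonempty compact convex set in a Hausdorff locally convex space. Let $\Sigma:R\to2^R$ have a closed graph and nonempty convex values. Let $\Pi:R\to2^R$ have convex values, open lower sections and no fixed point. Then every open subset $G$ of $R$ that contains all fixed points of $\Sigma$ contains a point $x$ with $\Sigma(x)\cap\Pi(x)=\emptyset$.*

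**Proof.** Suppose not. For each $x\in R$ choose $s(x)\in\Sigma(x)$, with $s(x)\in\Pi(x)$ when $x\in G$.

For $a\in R\setminus G$, separation gives a continuous linear functional $f_a$ and a number $c_a$ such that $a$ belongs to
$$N_a=\{x\in R;\ f_a(x)>c_a,\ \ f_a<c_a\text{ on }\Sigma(x)\}.$$
This set is open because $\Sigma$ is upper semicontinuous. The sets $G$ and $N_a$ cover the compact set $R$. Hence there is a symmetric open neighborhood $V$ of $0$ such that each set $(u+V)\cap R$, $u\in R$, lies in one member of the cover.

Put $U_x=(x+V)\cap\Pi^{-1}(s(x))$ for $x\in G$, and $U_x=(x+V)\cap R$ otherwise. Each $U_x$ is an open neighborhood of $x$ in $R$. The multifunction
$$u\longmapsto\operatorname{conv}\{s(x);\ u\in U_x\}$$
therefore satisfies the hypotheses of the Browder–Fan theorem. We obtain $u,x_1,\dots,x_n\in R$ with
$$u\in\bigcap_iU_{x_i},\qquad u\in\operatorname{conv}\{s(x_1),\dots,s(x_n)\}.$$

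All of $u,x_1,\dots,x_n$ lie in $u+V$, and hence in one member of the cover. If that member is $G$, then $s(x_i)\in\Pi(u)$ for all $i$, so $u\in\Pi(u)$. If it is $N_a$, then $f_a(u)>c_a>f_a(s(x_i))$ for all $i$. Both cases are impossible. ∎

We can now prove the basic existence theorem. Its proof moves a compact convex set off $K$ along directions supplied by $P$. The idea that compact sets are negligible in infinite dimensions is classical; compare Klee [13].

**Theorem 2.5.** *Assume (H1)–(H4), and suppose that $D$ is not $\sigma$-compact. Let $R\in\mathcal R$, and let $U$ be an $\mathcal R$-open set containing $F\cap R$ such that*
$$S(x)\cap P(x)\cap R\ne\emptyset,\quad\forall x\in U\setminus K.\tag{2.1}$$
*Then some $\bar x\in F\cap R\cap K$ solves VI$(T,D)$, and hence also QVI$(T,S,D)$.*

**Proof.** It is enough to find $\bar x\in F\cap R$ with $P(\bar x)=\emptyset$. Such a point lies in $K$ by (2.1), and Proposition 2.1 then applies with $A=D$.

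Suppose instead that $P$ has nonempty values on the compact set $F\cap R$. By Proposition 2.2(c), there is a finite set $Y\subseteq D$ that meets $P(x)$ for each $x\in F\cap R$. The space
$$L=\operatorname{span}(K\cup R\cup Y)$$
is $\sigma$-compact, being the span of a compact set. Since $D$ is closed and not $\sigma$-compact, there is a point $w\in D\setminus L$. The set
$$\Lambda=L+\{\lambda w;\ \lambda>0\}$$
is convex and disjoint from $L$.

By Proposition 2.2(b), $P(x)$ meets $\Lambda$ for each $x\in F\cap R$. A second use of compactness gives a nonempty polytope $\Delta\subseteq D\cap\Lambda$ that meets all these sets $P(x)$. Thus
$$U'=\{x\in U;\ P(x)\cap\Delta\neq\emptyset\}$$
is an $\mathcal R$-open set containing $F\cap R$.

Let $R'=\operatorname{conv}(R\cup\Delta)\in\mathcal R$. For $0<\varepsilon\le1$, define
$$R_\varepsilon=(1-\varepsilon)R+\varepsilon\Delta,\qquad S_\varepsilon(x)=(1-\varepsilon)(S(x)\cap R)+\varepsilon\Delta\quad(x\in R_\varepsilon).$$
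The compact convex set $R_\varepsilon$ lies in $R'\cap\Lambda$. In particular,
$$R_\varepsilon\cap K=\emptyset.\tag{2.2}$$
The map $S_\varepsilon:R_\varepsilon\to2^{R_\varepsilon}$ has nonempty convex values. Its graph is a continuous image of a compact set, so it is closed.

Next consider the compact set
$$\{(\varepsilon,x,h,p)\in[0,1]\times(R'\setminus U')\times R\times\Delta;\ \ h\in S(x),\ x=(1-\varepsilon)h+\varepsilon p\}.$$
It has no point with $\varepsilon=0$, because $F\cap R\subseteq U'$. Hence its first projection omits some $\varepsilon\in(0,1]$. For this $\varepsilon$, every fixed point of $S_\varepsilon$ belongs to $G=U'\cap R_\varepsilon$, which is open in $R_\varepsilon$.

Let $x\in G$. By (2.1) and (2.2), there is $h\in S(x)\cap P(x)\cap R$. By the definition of $U'$, there is $p\in P(x)\cap\Delta$. Therefore
$$(1-\varepsilon)h+\varepsilon p\in S_\varepsilon(x)\cap P(x).$$
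This contradicts Proposition 2.4, applied on $R_\varepsilon$ with $\Sigma=S_\varepsilon$ and $\Pi(x)=P(x)\cap R_\varepsilon$. ∎

Our main result is the following.

**Theorem 2.6.** *Assume (H1)–(H4). Let $F\subseteq W\subseteq D$, and suppose that*

- **(H5)** *each $x\in W\setminus K$ admits $z\in S(x)\cap H$ with $m(x,x-z)>0$;*
- **(H6)** *$S$ is solid at every point of $F\setminus\operatorname{int}_DW$, and, if $D$ is $\sigma$-compact, also at every point of $F\cap K$.*

*Then QVI$(T,S,D)$ has a solution in $K$.*

*If $D$ is not $\sigma$-compact and $W$ is a neighborhood of $F$ in $D$, then (H6) is vacuous, and some point of $F\cap H\cap K$ solves VI$(T,D)$.*

**Proof.** The last assertion is Theorem 2.5 with $R=H$ and $U=\operatorname{int}_DW$.

For the first assertion, suppose that there is no solution in $K$. Put $O=(\operatorname{int}_DW)\setminus K$ if $D$ is $\sigma$-compact, and $O=\operatorname{int}_DW$ otherwise. Then $O$ is open in $D$, and $S$ is solid on $F\setminus O$. For $R\in\mathcal R$, the set
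$$G(R)=\{x\in D;\ S^\circ(x)\cap P(x)\cap R\ne\emptyset\}$$
is $\mathcal R$-open and increases with $R$.

*Step 1. Let $Z=(F\cap K)\setminus O$. There is $R_0\in\mathcal R$ with $Z\cap R_0\subseteq G(R_0)$.*

The set $Z$ is compact. For $x\in Z$ we have $S^\circ(x)\cap P(x)\ne\emptyset$. Otherwise Proposition 2.1, with $A=S^\circ(x)$, would make $x$ a solution.

Under (H4)(a), the sets $\{x\in Z;\ z\in S^\circ(x)\cap P(x)\}$, $z\in D$, form an open cover of $Z$. Let $Y_0$ index a finite subcover, and take $R_0=\operatorname{conv}(H\cup Y_0)$.

Under (H4)(b), use instead the open cover of $Z$ by the sets
$$\{x\in Z;\ x-v\in S^\circ(x),\ m(x,v)>0\},\qquad v\in D-D.$$
Let $v_1,\dots,v_k$ index a finite subcover, and put $L=\operatorname{span}(H\cup\{v_1,\dots,v_k\})$. Then $S^\circ(x)\cap P(x)$ meets $L$ for every $x\in Z\cap L$. The compact set $Z\cap L$ lies in $\operatorname{conv}(H\cup(Z\cap L))\in\mathcal R$. By Propositions 2.2(c) and 2.3(a), some finite set $Y_0\subseteq D\cap L$ therefore meets $S^\circ(x)\cap P(x)$ for all $x\in Z\cap L$. The set $R_0=\operatorname{conv}(H\cup Y_0)$ lies in $L$ and has the required property.

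*Step 2. There is $R\in\mathcal R$ with $F\cap R\subseteq O\cup G(R)$.*

We enlarge $R_0$ slightly toward finitely many interior points. This adapts a device from Cubiotti's finite-dimensional reductions; compare [6, 7].

Put $O'=O\cup G(R_0)$. The compact set $(F\cap R_0)\setminus O'$ misses $K$ by Step 1, and $S$ is solid on it. Hence, for some finite $Y\subseteq D$, it is contained in the open set
$$N=\{x\in D\setminus K;\ S^\circ(x)\cap Y\neq\emptyset\}.$$
Thus $\Omega=(D\setminus F)\cup O'\cup N$ is an $\mathcal R$-open set containing $R_0$.

Let $R_1=\operatorname{conv}(R_0\cup Y)$. The map $(t,a,b)\mapsto(1-t)a+tb$ is continuous from $[0,1]\times R_0\times R_1$ into $R_1$. It sends $\{0\}\times R_0\times R_1$ into $\Omega$. By compactness, for small $t\in(0,1)$ we have
$$R:=(1-t)R_0+tR_1\subseteq\Omega .$$
Fix such a $t$. Then $R\in\mathcal R$ and $R_0\subseteq R$.

Let $x\in(F\cap R)\setminus O'$. Then $x\in N$, and $S$ is solid at $x$. Choose $q\in S^\circ(x)\cap Y$. By (H5), choose $h\in S(x)\cap P(x)\cap H$. For small $s\in(0,t]$, Propositions 2.2(b) and 2.3(a) give
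$$(1-s)h+sq\in S^\circ(x)\cap P(x).$$
This point lies on the segment from $h$ to $(1-t)h+tq$, and hence in $R$. So $x\in G(R)$. Since $O'\subseteq O\cup G(R)$, Step 2 follows.

*Step 3. Conclusion.*

The set $U=O\cup G(R)$ is $\mathcal R$-open and contains $F\cap R$. By (H5), it satisfies (2.1). If $D$ is not $\sigma$-compact, Theorem 2.5 yields a solution in $K$, contrary to our assumption.

If $D$ is $\sigma$-compact, then $O\cap K=\emptyset$, so $S(x)\cap P(x)\cap R\ne\emptyset$ for every $x\in U$. This contradicts Proposition 2.4, applied to $\Sigma(x)=S(x)\cap R$, $\Pi(x)=P(x)\cap R$ and the open set $U\cap R$. ∎

**Remark 2.7.** If $S$ is solid at every point of $D$, the closed graph assumption in the first assertion can be replaced by the compact closedness of $F$. Indeed, Steps 1 and 2 remain valid with $O=\emptyset$.

In Step 2, choose $Y$ so that it also meets $S^\circ(x)$ for every $x\in R_0$. Then take $t$ so small that the same holds for every $x\in R$. By (H1) and Proposition 2.3(a), $S^\circ(x)\cap R\neq\emptyset$ on $R$. Define
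$$\Phi(x)=\begin{cases}S^\circ(x)\cap P(x)\cap R,&x\in R\cap F,\\ S^\circ(x)\cap R,&x\in R\setminus F.\end{cases}$$
This map has nonempty convex values, open lower sections and no fixed point, which contradicts the Browder–Fan theorem.

We now return to the setting of Chu and Lin. The corrected Statement C is contained in case (b) below.

**Corollary 2.8.** *Let $X$ be normed. Let $H_0,K\subseteq D$ be compact, and suppose that $H=\operatorname{cl}\operatorname{conv}H_0$ is compact. (This is automatic if $H_0$ is finite-dimensional or $X$ is complete.) Assume that*

- (i) *$S$ has a closed graph and convex values, each of which meets $H_0$;*
- (ii) *$T$ has nonempty convex $w^*$-compact values and satisfies (H4)(a);*
- (iii) *for some neighborhood $W$ of $F$ in $D$, whenever $x\in W\setminus K$ and $y\in T(x)$, some $z\in S(x)\cap H_0$ satisfies $\langle y,z-x\rangle<0$.*

*Then QVI$(T,S,D)$ has a solution in $K$ in each of the following cases:*

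- (a) *$D$ is not $\sigma$-compact;*
- (b) *at each $x\in F\cap K$, the map $S$ is Hausdorff lower semicontinuous and $\operatorname{int}_{\operatorname{aff}D}S(x)\ne\emptyset$;*
- (c) *$X$ is complete and, at each $x\in F\cap K$, the map $S$ is lower semicontinuous and $\operatorname{int}_{\operatorname{aff}D}S(x)\ne\emptyset$.*

**Proof.** Proposition 2.1, with $A=S(x)\cap H$, shows that (iii) implies (H5). It remains to check (H6). It is vacuous in case (a), and it follows from Proposition 2.3(b) in case (b).

In case (c), it is vacuous unless $D$ is $\sigma$-compact and $F\cap K\neq\emptyset$. In that situation $D$ contains a ball of $\operatorname{aff}D$, and the bounded closed subsets of $D$ are compact. Thus $D$ is finite-dimensional, and Proposition 2.3(b) applies again. ∎

**Corollary 2.9.** *In every Hausdorff topological vector space, Conjecture B becomes true under either of these additional assumptions:*

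- (a) *$S$ is solid at its fixed points;*
- (b) *$D$ is not $\sigma$-compact, and condition (v) holds with $F$ replaced by a neighborhood of $F$ in $D$.*

*In both cases, the lower semicontinuity in (ii) and the interior assumption in (iv) may be omitted.*

**Proof.** Apply Theorem 2.6 to the compact convex set $\operatorname{conv}H$, using (H4)(b). In case (a), take $W=F$. In case (b), let $W$ be the given neighborhood. ∎

## 3. RICCERI'S CONJECTURE AND SHARPNESS

We first record a standard construction. Let $X$ be normed. The open sets $\{x;\ \langle f,x\rangle>\|x\|/2\}$, with $\|f\|\le1$, cover $X\setminus\{0\}$. A locally finite partition of unity therefore gives a norm-continuous map $j:X\setminus\{0\}\to X^*$ such that
$$\|j(x)\|\le1,\qquad\langle j(x),x\rangle>\|x\|/2.\tag{3.1}$$

**Theorem 3.1.** *Conjecture B holds in a normed space $X$ if and only if $X$ is finite-dimensional. In every infinite-dimensional normed space there is a counterexample with $D=B(1)$, $H=K=\{0\}$, and $T$ constant and single-valued. In it, $S$ is Hausdorff upper semicontinuous everywhere and Hausdorff continuous away from $0$.*

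**Proof.** The finite-dimensional case follows from Proposition 2.3(b) and Corollary 2.9(a).

Let $X$ be infinite-dimensional. The Josefson–Nissenzweig theorem, applied to the completion of $X$, gives a $w^*$-null sequence $(f_n)$ in the unit sphere of $X^*$. Since $\|f_n+f_{n+1}\|+\|f_n-f_{n+1}\|\ge2$, we can change signs successively so that $\|f_n+f_{n+1}\|\ge1$ for all $n$. Define a norm-continuous path $g:[1,\infty)\to X^*$ by
$$g(n+s)=(1-s)f_n+sf_{n+1},\qquad0\le s\le1.$$
Then $g(t)\to0$ in the $w^*$-topology as $t\to\infty$, and
$$1\ge\|g(n+s)\|\ge\max\{|1-2s|,\ \tfrac12-|1-2s|\}\ge\tfrac14 .$$

The sets
$$O_n=\Big\{x;\ \|x\|>\tfrac1n,\ \ \sup_{t\ge n}|\langle g(t),x\rangle|<\tfrac12\|x\|^2\Big\}$$
cover $X\setminus\{0\}$. They are open, because the supremum is a continuous seminorm of $x$. Let $(\alpha_n)$ be a locally finite partition of unity subordinate to this cover, and put $\theta(x)=\sum_nn\alpha_n(x)$. The least $n$ with $\alpha_n(x)>0$ satisfies $x\in O_n$ and $n\le\theta(x)$. Consequently,
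$$\theta(x)>1/\|x\|,\qquad|\langle g(\theta(x)),x\rangle|<\tfrac12\|x\|^2.\tag{3.2}$$

For $x\ne0$, set
$$u(x)=g(\theta(x))+\|x\|j(x).$$
By (3.1) and (3.2), $\langle u(x),x\rangle>0$. As $x\to0$, we have $u(x)\to0$ in the $w^*$-topology, while $\liminf\|u(x)\|\ge1/4$.

Put $e(x)=u(x)/\|u(x)\|$ for $x\ne0$, and $e(0)=0$. The map $e$ is bounded and $w^*$-continuous on $X$, and it is norm-continuous away from $0$. In particular, $(x,z)\mapsto\langle e(x),z\rangle$ is jointly continuous. On $D=B(1)$, define
$$S(x)=\{z\in D;\ \langle e(x),z\rangle\le0\}.$$
The graph of $S$ is closed. Each value is convex, contains $0$ and has nonempty interior. Moreover, $S(0)=D$ and $F=\{0\}$.

We claim that
$$d(z,S(x))\le2\max\{\langle e(x),z\rangle,0\},\qquad x,z\in D.\tag{3.3}$$
This is trivial for $x=0$. For $x\ne0$, the maximum is the distance from $z$ to the half-space $\{\langle e(x),\cdot\rangle\le0\}$. If $z'$ belongs to this half-space, then $z''=z'/\max\{1,\|z'\|\}$ belongs to $S(x)$, and $\|z''-z'\|\le\|z'-z\|$. This proves (3.3).

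It follows from (3.3) that $S$ is lower semicontinuous. It also follows that the Hausdorff distance between $S(x)$ and $S(x')$ is at most $2\|e(x)-e(x')\|$. So $S$ is Hausdorff continuous away from $0$. It is Hausdorff upper semicontinuous at $0$ because $S(0)=D$.

Finally, let $T\equiv\{\varphi\}$ with $\varphi\ne0$, and let $H=K=\{0\}$. Conditions (i)–(iv) of Conjecture B hold, and (v) holds because $F\setminus K=\emptyset$. The only possible solution is $0$, which would require $\varphi\ge0$ on $B(1)$. Hence there is no solution. ∎

The next theorem shows that, in Banach spaces, we have found exactly the domains on which (H6) can be discarded under global coercivity.

**Theorem 3.2.** *Let $D$ be a closed convex subset of a Banach space, with at least two points. The following are equivalent:*

- (a) *$D$ is not locally compact;*
- (b) *QVI$(T,S,D)$ is solvable whenever $T,S,H,K$ satisfy (H1)–(H5) with $W=D$.*

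**Proof.** If (a) holds, then $D$ is not $\sigma$-compact, and Theorem 2.6 gives (b).

Suppose that $D$ is locally compact. Choose distinct points $a,b\in D$ and $\varphi\in X^*$ with $\langle\varphi,b-a\rangle<0$. Take $H=\{a\}$ and the compact set $K=D\cap(a+B(1))$. Let $S(a)=[a,b]$, and let $S(x)=\{a\}$ for $x\ne a$. Define
$$T(x)=\big\{\|x-a\|\,j(x-a)+\max\{1-\|x-a\|,0\}\,\varphi\big\},$$
where the first term is $0$ at $x=a$.

Then $T$ is norm-continuous, and (H1)–(H4) hold. By (3.1), (H5) holds with $W=D$ and $z=a$. The only fixed point of $S$ is $a$. It is not a solution, since $T(a)=\{\varphi\}$ and $b\in S(a)$. ∎

For $\sigma$-compact $D$, even Hausdorff continuity cannot replace solidity on $F\cap K$.

**Example 3.3.** *Statement C, with relative interiors as printed, is false in $R^3$.*

Take $C=R^3$ and
$$D=H=K=\{x;\ x_1^2\le x_2\le1,\ 0\le x_3\le1\}.$$
With $t=t(x)=\min\{1,\max\{0,x_3\}\}$, put
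$$S(x)=\{(t,t^2)\}\times[0,1].$$
This map is Hausdorff continuous. Its values are segments in $D$, so they have nonempty relative interiors. For $x\notin D$, put $T(x)=\{x-(t,t^2,0)\}$. Then condition (v) holds with $z=(t,t^2,0)$.

For $x\in D$, put $T(x)=\{\tau(x)\}$, where $\tau(x)=(2x_1,-1,\sigma(x))$ and
$$r(x)=\sqrt{x_2-x_1^2+(x_1-x_3)^2},\qquad\sigma(x)=\begin{cases}x_3^3-r(x),&x\ne0,\\-1,&x=0.\end{cases}$$
To verify (iv), we show that $\{x\in D;\ \langle\tau(x),z-x\rangle<0\}$ is open in $D$ for each $z\in D$. Since $\tau$ is continuous away from $0$, only the point $0$ needs attention. It belongs to this set exactly when $z\ne0$.

If $z_2>0$, then $\langle\tau(x),z-x\rangle\to-z_2<0$ as $x\to0$ with $x\neq0$. Otherwise $z=(0,0,c)$ with $0<c\le1$. Using $x_3^2\le2x_1^2+2(x_1-x_3)^2$, we get, for $x\ne0$ with $x_3\le c/2$,
$$\langle\tau(x),z-x\rangle=x_2-2x_1^2+\sigma(x)(c-x_3)\le r(x)\Big(r(x)-\frac c2\Big)+x_3^2\Big(x_3-\frac12\Big).$$
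The right side is negative for small $x\ne0$, because $r(x)$ and $x_3$ vanish together only at $0$. Thus all the hypotheses of Statement C hold.

The fixed points of $S$ are the points $x=(t,t^2,t)$ with $0\le t\le1$. If $t>0$, then $z=(t,t^2,0)\in S(x)$ gives $\langle\tau(x),z-x\rangle=-t^4<0$. If $t=0$, then $z=(0,0,1)\in S(0)$ gives the value $-1$. So there is no solution.

**Example 3.4.** *The compactness of $\operatorname{cl}\operatorname{conv}H_0$ cannot be omitted from Corollary 2.8(b).*

Let $D=X$ be the space of finitely supported sequences with the $\ell^2$-norm, and let $(e_n)$ be its unit vector basis. Take $S\equiv X$ and $H_0=K=\{0\}\cup\{e_n/n;\ n\ge1\}$. Put
$$a=\sum_{n\ge1}2^{-n}e_n/n\in\ell^2\setminus X,\qquad T(x)=\{x-a\}\subseteq\ell^2=X^*.$$
For every $x\in X$,
$$\sum_{n\ge1}2^{-n}\langle x-a,\ e_n/n-x\rangle=-\|x-a\|^2<0.$$
Hence (iii) holds with $W=X$, and the remaining hypotheses of case (b) are clear. A solution would have to equal $a$, which does not belong to $X$.
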